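# Critical Sensing Range of a Pursuer-Turret Assembly Against a Slow, Agile Target

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A fixed-wing aircraft with a gimballed camera, or a patrol boat with a searchlight, can point its sensor by turning the vehicle or by slewing the mount. Its designer has to choose a sensing range, a field of view (FOV), and a slew rate. Two questions follow. Which combinations guarantee that an evading target can be brought into view, and how much range does a better turret save?

Jha et al. [1] studied the joint motion planning of such a pursuer-turret assembly. They derived a minimum-effort guidance law using linearized kinematics, a known constant target maneuver, and a nearly constant line-of-sight (LOS) angle. Hard actuator limits were left for future work. Bajaj et al. [2] found time-optimal trajectories of a Dubins vehicle with a rotating laser for a static target. Neither work guarantees capture of a target that reacts to the pursuer.

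For an omnidirectional sensor, such guarantees come from differential games. In the homicidal chauffeur game, Isaacs [3] found the critical capture radius against a target that can change direction instantly, and Merz [4] analyzed the optimal strategies. Turn-limited targets were treated in [5, 6]. Recently, Patra et al. [7] gave a continuous feedback law with a capture guarantee when the capture radius is sufficiently large.

Directional regions appear in the two-target games of [8, 9] and in the conic surveillance games of [10–12], where the region is fixed to the vehicle. In turret defense games such as [13], the turret rotates but its base is stationary. To our knowledge, no capturability threshold is known for a rate-limited turret on a turn-limited vehicle. The relative state is then three-dimensional and the capture set is not convex. Moreover, the target can escape by passing through the sensing disk on the side where the turret is not looking.

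In this work, we study the critical range $R^*$ above which the assembly captures every target from every initial state. We use the exact planar kinematics, hard bounds on the turn and slew rates, and an agile target whose speed is at most a fraction $\nu\le1/2$ of the pursuer's. Let $R_0$ be Isaacs' radius. We prove the following.

1. For every FOV and slew rate, $R_0\le R^*\le2R_0$. A parked beam of zero width suffices at range $2R_0$, so no turret saves more than a factor of two.
2. Both extremes hold exactly on explicit parameter regions. A sufficiently slow and narrow turret saves no range, and a sufficiently fast one is as good as an omnidirectional sensor.
3. An explicit function of the FOV and slew rate gives $R^*/R_0$ to within $O(\sqrt\nu)$, uniformly over all turrets. This determines the whole trade-off in the high-speed limit.
4. For a beam of zero width, an intermediate band of slew rates, and small enough $\nu$, $R^*$ is exactly the target speed divided by the sum of the maximum turn and slew rates.

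Outside the regions in items 2 and 4, we bound $R^*$ from both sides but do not find its exact value at finite $\nu$. Section II describes the engagement geometry. Section III derives the guidance law and the matching evasion strategy, and then treats the zero-width beam. Section IV discusses the effect of the turret parameters.

## II. Engagement Geometry

### A. Non-linear Engagement Geometry

The pursuer moves at constant speed $v_P$ with lateral acceleration $|a_P|\le\bar a$. The target may follow any path with speed at most $v_T$. We choose units in which $v_P=\bar a=1$, and assume throughout that $\nu=v_T/v_P\in(0,1/2]$.

Let $z=(x,y)=r(\cos\sigma,\sin\sigma)$ be the target's position in the pursuer's frame, with $x$ forward and $y$ to the left. Let $v$ be the target's velocity resolved in this frame, and let $\phi$ be the turret angle relative to the heading. Then

$$\dot x=-1+uy+v_x,\qquad \dot y=-ux+v_y,\qquad \dot\phi=\omega,\tag{1}$$

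where $|u|\le1$, $|v|\le\nu$, $|\omega|\le\bar\omega$, and $\bar\omega>0$. In polar coordinates,

$$\dot r=-\cos\sigma+v_r,\qquad \dot\sigma=\frac{\sin\sigma+v_\sigma}{r}-u.\tag{2}$$

Capture occurs when $z$ lies in the closed sector of radius $R$, axis $\phi$, and half-angle $\delta\ge0$, including its apex. The assembly uses nonanticipative strategies [14], which may depend on the target's present velocity but not on its future motion. The *critical range* $R^*$ is the infimum of those $R$ for which, from every initial state, some strategy captures every target in finite time.

Define

$$\beta=\arcsin\nu,\qquad \sigma_0=\frac\pi2-\beta,\qquad R_0=\cos\beta+\nu\beta-1,\qquad \kappa=\nu\bar\omega.$$

In dimensional terms, $\kappa=v_T\bar\omega/\bar a$. Since $R_0=\int_0^\nu\arcsin w\,dw$, we have

$$\nu^2/2\le R_0\le0.52\,\nu^2.\tag{3}$$

### B. Miss-Distance Coordinates

Let $W$ be the closed wedge $|\sigma|\le\sigma_0$. By Eq. (2), $\dot r\le0$ in $W$. For $\eta\in[0,\beta]$, put

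$$\ell_\eta(z)=x\sin\eta+y\cos\eta+(1+R_0-\cos\eta-\nu\eta),$$

and define

$$A(x,y)=\min_{0\le\eta\le\beta}\ell_\eta(x,y),\qquad B(x,y)=A(x,-y).$$

In $W$, these functions measure the miss distances that the target can secure by passing on the left and on the right. For $x\le\nu$, their level curves there are the involute barriers of [3, 4], and their zero levels are the point-capture barriers of [15].

**Lemma 1.**

(a) Everywhere, $A\le R_0+y$ and $A\le r\sin(\sigma+\beta)$. In $W$, $A\ge y$. Consequently, $A+B\le2\nu x$, and $|y|\le\max(A,B)$ in $W$. If $A,B>0$, then $|\sigma|<\beta$ and $|y|<R_0$.

(b) For $|y|\le0.7$, the minimizer $\eta$ is unique and locally Lipschitz, and $\nabla A=(\sin\eta,\cos\eta)$. It equals $0$ for $x\ge\nu$, where $A=R_0+y$. It equals $\beta$ for $\sigma\in[\sigma_0,\sigma_0+\pi]$, so that $A=r$ on the ray $\sigma=\sigma_0$.

(c) Let $z\in W$ and $|y|\le0.7$. If $u=1$, then $\dot A\le0$ for every $v$. If $x\le\nu$ and $v=\nu\nabla A$, then $\dot A\ge0$, $\dot B\le0$, and $\dot x<0$ for every $u$.

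*Proof.* (a) The term in parentheses in $\ell_\eta$ decreases from $R_0$ to $0$. Taking $\eta=0$ and $\eta=\beta$ gives the upper bounds. In $W$ we have $x\ge|y|\tan\beta$, so $x\sin\eta+y\cos\eta\ge y$. The consequences follow by reflection.

(b) The derivative

$$\partial_\eta\ell_\eta=x\cos\eta+(1-y)\sin\eta-\nu$$

equals $x-\nu$ at $\eta=0$ and $r\cos(\sigma+\beta)$ at $\eta=\beta$. For $x\le\nu$, the second derivative is at least $(0.3-\nu\tan\beta)\cos\eta>0$. For $x\ge\nu$, the first derivative is at least its value at $x=\nu$, which is positive for $\eta>0$. The claims follow, the gradient formula by the envelope theorem.

(c) In $W$, the minimizer satisfies $\partial_\eta\ell_\eta\ge0$, with equality if $x\le\nu$. From Eq. (1),

$$\dot A=(1-u)(\nu-\sin\eta)-u\,\partial_\eta\ell_\eta+(\nabla A\cdot v-\nu).$$

This gives both claims about $\dot A$. In the second case, $\dot x\le-0.3+\nu^2<0$. Also $x\cos\eta=\nu-(1-y)\sin\eta\le\nu\cos^2\eta$, so $\dot y\ge\nu\cos\eta-x\ge0$. Since $\partial_xB\ge0>\partial_yB$, we obtain $\dot B\le0$. ∎

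## III. Capturability Problem

### A. Bounds on the Critical Range

Let $G(s)=2s-s^2$ on $[0,1]$ and $G(s)=1$ for $s\ge1$. Its inverse on $[0,1]$ is $H(p)=1-\sqrt{1-p}$. For $\rho\ge1$, consider the condition

$$\arcsin\frac a\rho+\arcsin\frac b\rho\le2\delta+2\kappa H\!\left(\frac{a+b}2\right)\quad\text{for all }a,b\in[0,1].\tag{4}$$

To interpret it, let $R=\rho R_0$ and suppose that the target can miss by $aR_0$ on the left or by $bR_0$ on the right. For small $\nu$, the left side is the angle between the two bearings at which it may come into range. The right side is the angle that the turret can cover in the remaining time. Define

$$F(\delta,\kappa)=\min\big(\{2\}\cup\{\rho\ge1:\text{Eq. (4) holds}\}\big).$$

The function $F$ is non-increasing in both arguments. It is lower semicontinuous because Eq. (4) is a closed condition.

**Theorem 1.** Let $0<\nu\le1/2$, $\delta\ge0$, and $\bar\omega>0$, and put $\delta_+=\delta+\beta+5\nu\kappa$. Then

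$$R_0\,F(\delta_+,\kappa)\le R^*\le R_0\,F\!\left(\delta,\frac{\kappa}{1+7\nu}\right).\tag{5}$$

If $R$ is below the lower bound, then even a constant-speed target with a sufficiently large, finite acceleration bound escapes forever from every state with $r\ge0.7$.

The upper bound is proved in Section III.B and the lower bound in Section III.C.

### B. Guidance Law Derivation

The assembly can first reach a state with $x\ge1$, any prescribed $y\in[0,R_0]$, and any prescribed $\phi$. It flies straight until $r\ge100$ and the turret is in position, and then turns left for at most $5\pi$ time units. During the turn, $r\ge76$ and $\dot\sigma\le-1/2$. Hence $\sigma$ passes from $\pi/2$ to $0$ modulo $2\pi$, and $y$ takes the prescribed value.

From then on, the pursuer applies

$$u=\operatorname{sat}(v_y/x),\tag{6}$$

where sat denotes clipping to $[-1,1]$. The closed loop is well posed in $W\setminus\{0\}$, where $x>0$.

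**Lemma 2.** Apply Eq. (6) from a point of $W$ with $A,B\le2R_0$. Then $z$ reaches $\partial W$ in finite time, and $A$, $B$, and $r$ do not increase until then.

*Proof.* While $|y|\le0.3$, we have $\dot x\le-0.2$. If $\dot y\le0$, then $\dot A=\dot x\sin\eta+\dot y\cos\eta\le0$. If $\dot y>0$, then $u=1$, and Lemma 1(c) gives $\dot A\le0$. The same holds for $B$ by reflection. Thus $|y|\le\max(A,B)\le2R_0<0.3$ persists, and $z$ must reach $\partial W$. ∎

**Proposition 1.** A beam with $\delta=0$ and $R=2R_0$, parked at $\phi=\sigma_0$, captures every target.

*Proof.* Start Eq. (6) with $y=R_0$, so that $A=2R_0$ and $B=0$. If $z$ arrives on the ray $\sigma=-\sigma_0$, then $r=B\le0$, so $z$ is the apex. Otherwise it arrives on the ray $\sigma=\sigma_0$ with $r=A\le2R_0$. ∎

For $R_0\le R<2R_0$, the pursuer starts Eq. (6) with $y=0$ and $\phi=0$. Define an *approach* to be a trajectory under Eq. (6) that starts in $W$ with $A,B\le R_0$ and $r\ge R$, and ends when first $r=R$. By Lemma 2, every approach ends in finite time, stays in $W$, and satisfies $|y|\le R_0$.

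The next lemma reduces the turret's task to a comparison of two possible futures.

**Lemma 3.** Let $h(\sigma)\in[\sigma,\infty]$. Suppose that any two approaches from a common point, with durations $t_1,t_2$ and final bearings $\sigma_1,\sigma_2$, satisfy

$$-h(-\sigma_1)-h(\sigma_2)\le\bar\omega(t_1+t_2).\tag{7}$$

Then, starting from $y=0$ and $\phi=0$, a nonanticipative turret command ensures that the approach ends with $-h(-\sigma)\le\phi\le h(\sigma)$ and $|\phi|\le\sigma_0$.

*Proof.* Taking extrema over all approaches from $z(t)$, define

$$L(t)=\sup\,[-h(-\sigma_1)-\bar\omega t_1],\qquad U(t)=\inf\,[h(\sigma_2)+\bar\omega t_2].$$

Equation (7) gives $L\le U$. Also $L\le\sigma_0$ and $U\ge-\sigma_0$. Concatenating trajectories shows that $L(t)-\bar\omega t$ is non-increasing and $U(t)+\bar\omega t$ is non-decreasing.

By symmetry $L(0)\le0\le U(0)$, so these properties persist if $L(0)$ is replaced by $0$. With this replacement, set

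$$\phi(t)=\sup_{0\le\xi\le t}\min\Big\{L(\xi),\ \inf_{[\xi,t]}U\Big\}.\tag{8}$$

This is a form of the two-sided Skorokhod map [16]. It gives $\phi(0)=0$, $L\le\phi\le U$, and $|\phi|\le\sigma_0$.

When $t$ increases by $\Delta$, each existing term of the supremum decreases by an amount between $0$ and $\bar\omega\Delta$. Each new term is at most $L(t)+\bar\omega\Delta\le\phi(t)+\bar\omega\Delta$. Hence $\phi$ is $\bar\omega$-Lipschitz. At the end of the approach, $L=-h(-\sigma)$ and $U=h(\sigma)$. ∎

*Proof of the upper bound in Theorem 1.* Let $\Lambda=1+7\nu$, $\rho=F(\delta,\kappa/\Lambda)$, and $R=\rho R_0$. Proposition 1 covers $\rho=2$, so assume $\rho<2$. Take

$$h(\sigma)=\sigma+\delta\ \text{ for }\sigma\le\beta,\qquad h(\sigma)=\infty\ \text{ for }\sigma>\beta.$$

The conclusion of Lemma 3 then implies capture. Indeed, if the target is not in view when $r=R$, then up to reflection $\beta<\sigma<\phi\le\sigma_0$. In that case $B<0$. Hold the turret and continue Eq. (6). Since $B$ stays negative, $z$ avoids the origin and reaches the ray $\sigma=\sigma_0$. On the way it crosses the turret axis with $r\le R$.

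It remains to verify Eq. (7). We must show that

$$\sigma_1-\sigma_2\le2\delta+\bar\omega(t_1+t_2)\quad\text{when }\sigma_1>\sigma_2,\ \sigma_1\ge-\beta,\ \sigma_2\le\beta.\tag{9}$$

Put $c=1-1.2\nu^2$ and $e=1+\nu+0.52\nu^2$. By Eq. (3), $c^2+\nu^2\le(1-R_0)^2$. For $0\le x\le\nu$,

$$c(|v_y|-x)\le(\nu-x)(1-R_0-v_x).$$

To see this, note that both sides are affine in $x$. The inequality is clear at $x=\nu$, and it follows from the Cauchy–Schwarz inequality at $x=0$.

Along an approach, $|\dot y|=(|v_y|-x)^+$ and $1-R_0-v_x\le-\dot x\le e$. Therefore $|dy/dx|\le(\nu-x)^+/c$. Since $x\ge0$, an approach of duration $t$ changes $y$ by at most $\nu^2G(et/\nu)/(2c)$. Using Eq. (3) and the concavity of $G$, we obtain

$$\rho(\sin\sigma_1-\sin\sigma_2)\le\frac2cG(\bar s),\qquad \bar s=\frac{e(t_1+t_2)}{2\nu}.\tag{10}$$

We now choose $a,b\in[0,1]$ for which the left side of Eq. (4) equals $\sigma_1-\sigma_2$, and write $p=(a+b)/2$.

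*Case 1: $\sigma_1\ge0\ge\sigma_2$.* Take $a=\rho\sin\sigma_1$ and $b=-\rho\sin\sigma_2$. These are at most $1$ because $|y|\le R_0$. Equation (10) gives $H(cp)\le\bar s$. Since $H(p)=p/(1+\sqrt{1-p})$ and $\sqrt{1-cp}\le\sqrt{1-p}+\sqrt{1-c}$,

$$H(p)\le\frac{1+\sqrt{1-c}}{c}H(cp)\le\frac{\bar s}{1-1.1\nu}.$$

*Case 2: $0<\sigma_2\le\beta$.* The case $\sigma_1<0$ is its mirror image. Take $a=\rho\sin(\sigma_1-\sigma_2)\le1$ and $b=0$. As $\sigma_1+\sigma_2\le\pi/2$,

$$\frac{\sin(\sigma_1-\sigma_2)}{\sin\sigma_1-\sin\sigma_2}=\cos\sigma_2+\sin\sigma_2\tan\frac{\sigma_1+\sigma_2}2\le1+\nu.$$

Hence $H(cp/(1+\nu))\le\bar s$. On $(0,1/2]$ we have $pH'(p)/H(p)\le5/4$, so

$$H(p)\le\left(\frac{1+\nu}c\right)^{5/4}\bar s.$$

The functions $e/(1-1.1\nu)$ and $e((1+\nu)/c)^{5/4}$ are convex in $\nu$, being products of positive increasing convex functions. They equal $1$ at $\nu=0$ and are below $4.5$ at $\nu=1/2$, so both are at most $\Lambda$. In both cases, therefore, $H(p)\le\Lambda(t_1+t_2)/(2\nu)$. Equation (4), with $\kappa/\Lambda$ in place of $\kappa$, now gives Eq. (9). ∎

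### C. Necessary Conditions for Capture

We say that the target *evades with clearance* if a causal rule keeps it a fixed positive distance from the sector. The rule must work against all measurable $u,\omega$, from every state with $r\ge0.7$.

**Lemma 4.** Suppose that a target with speed bound $\nu'<\nu$ evades with clearance. Then a target with constant speed $\nu$ and sufficiently small turning radius $r_T$ escapes every nonanticipative strategy from $r\ge0.7$.

*Proof.* The target simulates the slower one, starting from the same position, and follows it in legs. Each leg ends at the position that the simulated target had when the leg began.

A point at distance $d$ can be reached by one full circle, a turn, and a straight segment, with total length between $2\pi r_T$ and $d+15r_T$. The distances at the starts of the legs thus satisfy $d_{k+1}\le(\nu'/\nu)(d_k+15r_T)$. The two targets therefore stay within $O(r_T)$ of each other, which is less than the clearance for small $r_T$.

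Each leg is fixed when it begins, and its duration is bounded below. Hence the play against a nonanticipative strategy is defined for all time, leg by leg. ∎

A *left run* is the feedback $v=\nu\nabla A$, continued until $r=0.7$. A *right run* is its mirror image, $v=\nu\nabla B$.

**Lemma 5.** Let a left run start at time $0$, with $r<0.7$, either

(i) in $W$, with $x\le\nu$ and $A=A_0>0$, or

(ii) with $\sigma\in[\sigma_0,\pi]$ and $r=A_0>0$.

Then $r\ge A_0$ throughout the run. In case (i), if $r(t)\le R\le2R_0$, then

$$\Big|\sigma(t)-\frac\pi2\Big|\le\frac\pi2-\arcsin\frac{A_0}R+\beta,\qquad t\le\frac{x(0)+R}{1-2.04\nu^2}.\tag{11}$$

*Proof.* In $W$, Lemma 1 shows that $x$ decreases, $A$ does not decrease, and $r\sin(\sigma+\beta)\ge A\ge A_0$. The state can thus leave $W$ only through the ray $\sigma=\sigma_0$, where $r=A$.

In the half-plane $\sigma\in[\sigma_0,\sigma_0+\pi]$ we have $\eta=\beta$, and Eq. (2) becomes

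$$\dot r=\cos\beta\sin(\sigma-\sigma_0)\ge0,\qquad \dot\sigma=\frac{\cos\beta\cos(\sigma-\sigma_0)}r-u.$$

Since $r\le0.7<\cos\beta$, this half-plane is invariant. Hence $r\ge A_0$ throughout. While $r\le R$ in the half-plane,

$$\frac d{dt}\big[r\sin(\sigma-\beta)\big]\ge2\nu\cos^2\beta-R>0.$$

So $r\sin(\sigma-\beta)\ge A_0$ from the first time that $\sigma=\pi/2+\beta$ until $r$ exceeds $R$. Together with the inequality in $W$, this proves the bearing bound.

If $r(t)\le R$, then up to time $t$ we have $-R_0<y\le A\le R$ in $W$, and $r\le R$ in the half-plane. Thus $\dot x\le-1+2R_0+\nu^2\le-(1-2.04\nu^2)$. Since $x(t)\ge-R$, the time bound follows. ∎

Let $R<2R_0$, and call the segment $\{x=\nu,\ \max(A,B)\le R\}$ the *gate*. It is empty if $R<R_0$, since $A+B=2R_0$ on it.

Starting from $r\ge0.7$, the target stands still until $r\le0.6$ and $x\le\nu$. While it waits, $r\ge\nu>2R_0$. It then acts as follows.

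- If $z\notin W$, then $r=0.6$, and it makes a run of type (ii).
- If $z\in W$ and $\max(A,B)>R$, it makes a run of type (i) on the side of the larger value. This covers all entries in $W$ with $r=0.6$, because there $|y|>0.33>2R_0$.
- Otherwise it is at the gate.

In the first two cases, $r>R$ throughout the run. After a run it waits again, for at least $0.1$ time units. It therefore suffices to find a safe maneuver that starts at the gate and ends with a run.

By reflection, assume $A\ge R_0\ge B$ at the gate. Then $B\ge2R_0-R$. For $0<b_1<b_2\le2R_0-R$, define the *feint*

$$v=\nu\big(\lambda\nabla A+(1-\lambda)\nabla B\big),$$

where $\lambda$ is $(B-b_1)/(b_2-b_1)$ clipped to $[0,1]$.

**Lemma 6.** Under the feint, $A$ reaches $0$ in finite time. Until then, $B\ge b_1$. Moreover, $A\ge R_0$ until $B$ first reaches $b_2$, and $B\le b_2$ afterwards.

*Proof.* While $A,B>0$, we have $z\in W$, $|y|<R_0$, and $\dot x\le-1/2$. The feint is a right run where $B\le b_1$ and a left run where $B\ge b_2$. Lemma 1(c) and its mirror image give the stated inequalities. Since $A+B\le2\nu x$, $A$ reaches $0$. ∎

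*Proof of the lower bound in Theorem 1.* Let $R<R_0F(\delta_+,\kappa)$. By lower semicontinuity, this inequality survives a slight decrease of $\nu$ and slight increases of $R$ and $\delta$. A target that avoids the enlarged sector, with $r$ bounded away from zero, has positive clearance from the original sector. By Lemma 4, it thus suffices to avoid the sector with $r$ bounded away from zero.

If $R<R_0$, the gate is empty and we are done. Otherwise put $\rho=R/R_0\in[1,2)$. Since $\rho<F(\delta_+,\kappa)$, there are $1\ge a\ge b>0$ such that

$$\arcsin\frac a\rho+\arcsin\frac b\rho>2\delta_++2\kappa s,\qquad s=H\!\left(\frac{a+b}2\right).\tag{12}$$

Here $b>0$ can be arranged by continuity. Use the feint with $b_2=\min(bR_0,\,2R_0-R)$ and $b_1=b_2/2$. Stop when first $A+B=(a+b)R_0$.

Up to that time, $A\ge aR_0$ by Lemma 6. Since arcsin is increasing and convex on $[0,1]$, whenever $A,B\le R$ during the feint we have

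$$\arcsin\frac AR+\arcsin\frac BR>2\delta_++2\kappa s.\tag{13}$$

If $r\le R$, Lemma 1(a) would bound the left side by $2\beta$. Hence $r>R$ throughout the feint.

At the stopping time, $B\le bR_0\le R$. If $A>R$, a left run is safe, so assume $A\le R$. We next bound the time available to the turret.

On $[0,\beta]$, comparison of derivatives gives $\nu(\eta-\sin\eta)\le(1-\cos\beta)(1-\cos\eta)$. Also $1-\cos\eta\ge\frac12\sin^2\eta$, and $\cos\beta-y\ge\cos\beta-R_0=1-\nu\beta$. At the minimizer $\eta$, therefore,

$$R_0+y-A\le(\nu-x)\sin\eta-(\cos\beta-y)(1-\cos\eta)\le\frac{(\nu-x)^2}{2(1-\nu\beta)}.$$

Adding the mirror inequality and using $A+B=2R_0G(s)$ gives

$$(\nu-x)^2\ge2R_0(1-\nu\beta)(1-s)^2.$$

By Eq. (3), $x\le\nu s+\nu^2\beta(1-s)$. By Eq. (11), during either run the target can be within range only at times

$$t\le\frac{\nu s+\nu^2\beta(1-s)+1.04\nu^2}{1-2.04\nu^2}\le\nu s+5\nu^2.$$

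In this time the turret moves by at most $\kappa s+5\nu\kappa$.

Let $\phi$ be the turret angle at the stopping time. By Eq. (11), the left run can be captured only if

$$\operatorname{dist}(\phi,\pi/2)\le\pi/2-\arcsin(A/R)+\delta_++\kappa s.$$

Likewise, the right run can be captured only if

$$\operatorname{dist}(\phi,-\pi/2)\le\pi/2-\arcsin(B/R)+\delta_++\kappa s.$$

These two distances on the circle sum to $\pi$, so the two inequalities together contradict Eq. (13). The target takes a run whose inequality fails. It is never captured, and $r\ge b_1$ throughout. ∎

### D. Particular Case of a Zero-Width Beam

Let $s_0=H(1/2)=1-1/\sqrt2$. Let $\kappa_1\approx1.64$ be the positive root of $\kappa=2\sin(2s_0\kappa)$, and let $\kappa_2=\pi/(4s_0)\approx2.68$.

**Proposition 2.** For $\delta=0$,

$$F(0,\kappa)=\begin{cases}2,&\kappa\le1,\\ 2/\kappa,&1\le\kappa\le\kappa_1,\\ 1/\sin\big((2-\sqrt2)\kappa\big),&\kappa_1\le\kappa\le\kappa_2,\\ 1,&\kappa\ge\kappa_2.\end{cases}\tag{14}$$

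If $1<\kappa<\kappa_1$ and $\rho=2/\kappa$, then Eq. (4) is strict unless $a=b=0$.

*Proof.* The function $H$ is convex and vanishes at $0$, so it is superadditive. It is therefore enough to check Eq. (4) for $b=0$. Write $a=2G(s)$. For $\kappa\le\kappa_2$, the condition becomes

$$\rho\,\frac{\sin(2\kappa s)}s-4+2s\ge0\quad\text{for }0<s\le s_0.$$

The left side is concave, because $\sin w/w$ is concave on $[0,\pi/2]$. Only the endpoints matter, and they give $\rho\kappa\ge2$ and $\rho\sin(2s_0\kappa)\ge1$. This proves Eq. (14) for $\kappa\le\kappa_2$, and monotonicity gives the rest.

If $\kappa<\kappa_1$ and $\rho=2/\kappa$, the concave function vanishes at $0$ and is positive at $s_0$. It is then positive on $(0,s_0]$, which gives strictness. ∎

On the second branch of Eq. (14), the critical range can be found exactly.

**Theorem 2.** Let $\delta=0$ and fix $\kappa\in(1,\kappa_1)$. For all sufficiently small $\nu$, with $\bar\omega=\kappa/\nu$, the critical range is $R^*=\nu/(1+\bar\omega)$. In dimensional terms,

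$$R^*=\frac{v_T}{\bar\omega+\bar a/v_P}.\tag{15}$$

*Proof.* Write $\Omega=1+\bar\omega$ and $R_1=\nu/\Omega=\nu^2/(\kappa+\nu)$. Then $(1+\nu)R_1\le2R_0$, and $R_1/R_0\to2/\kappa>1$ as $\nu\to0$.

*Capture for $R=R_1$.* We use Lemma 3 with

$$h(\sigma)=\sigma+\frac{(\sigma^+)^2}{16\nu}\ \text{ for }\sigma\le\beta,\qquad h(\sigma)=\infty\ \text{ for }\sigma>\beta.$$

We first show that its conclusion implies capture. Let $\sigma_e$ be the final bearing of the approach. Up to reflection, assume $\phi>\sigma_e$, which forces $\sigma_e>0$. The case $\sigma_e>\beta$ was treated in Section III.B.

If $\sigma_e\le\beta$, apply $u=-1$ and $\omega=-\bar\omega$ for a time $R\sigma_e/(8\nu)$. For small $\nu$, this time is below $0.13R$. By Eq. (2), $\sigma$ remains $O(\nu)$ and $r$ decreases. The bounds $\dot r\ge-(1+\nu)$ and $\dot\sigma\ge-\nu/r$ give $R-r\le R\sigma_e/(7\nu)$ and $\sin\sigma\ge0.8\sigma_e$. Since $\Omega R=\nu$,

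$$\dot\phi-\dot\sigma\le\frac{\nu(R-r)/R-\sin\sigma}{r}\le-\frac{\sigma_e}{2R}.$$

Thus $\phi-\sigma$ falls by at least $\sigma_e^2/(16\nu)$, and the beam meets the target.

Now suppose that Eq. (7) fails along a sequence $\nu\to0$. Then there are pairs of approaches with $\sigma_1\ge-\beta$, $\sigma_2\le\beta$, and

$$\sigma_1-\sigma_2>E+\frac q{16\nu},\qquad E=\bar\omega(t_1+t_2),\quad q=(\sigma_1^-)^2+(\sigma_2^+)^2,\tag{16}$$

where $\sigma^\pm=\max(\pm\sigma,0)$. Pass to a subsequence on which $\sigma_1$, $\sigma_2$, and $E$ converge. Put $m=\max_i|\sigma_i|>0$.

Suppose first that $m$ has a positive limit. In the limit, $\sigma_1\ge0\ge\sigma_2$ and $\rho=2/\kappa$. With $a=\rho\sin\sigma_1$ and $b=-\rho\sin\sigma_2$, Eqs. (10) and (16) give

$$2\kappa H\!\left(\frac{a+b}2\right)\le E\le\arcsin\frac a\rho+\arcsin\frac b\rho.$$

This contradicts the strictness in Proposition 2.

Hence $m\to0$. Then $E\le2m$ and $t_i/\nu\to0$. At time $\xi$ before the end of approach $i$, we have $x\ge R\cos\sigma_i+\xi/2$ for small $\nu$. Therefore

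$$|\dot y|\le(\nu-x)^+\le\bar\omega R+Rm^2/2-\xi/2,$$

where the last expression is positive because $t_i/\nu\to0$. Integrate over both approaches, and use $R\bar\omega^2\le\kappa<2$, $\bar\omega\ge1$, and $|\sigma_i-\sin\sigma_i|\le m^3/6$. This gives

$$\sigma_1-\sigma_2\le E-E^2/16+2m^3.$$

With Eq. (16), we obtain $E^2+q/\nu<32m^3$. Consequently $m\le\sigma_1-\sigma_2+\sqrt q=O(m^{3/2})$, which is impossible as $m\to0$. So Eq. (7) holds for all small $\nu$.

*Evasion for $R<R_1$.* We use only that $\nu$ is small, $\kappa>1$, and $R<R_1$. These conditions survive a slight decrease of $\nu$ and a slight increase of $R$. By Section III.C, it suffices to find a maneuver from the gate with positive clearance.

Choose $R<x_1<x_2<R_1$ and put $b_i=A(x_i,0)$. The function $A(x,0)$ increases strictly from $0$ to $R_0$ on $[0,\nu]$. Hence $0<b_1<b_2<R_0$, and $b_2\le\nu x_2<2R_0-R$.

By Lemma 6, the feint reaches a state with $A=B\in[b_1,b_2]$. As $\partial_yA>0$, this state is $(r_0,0)$ with $r_0\in[x_1,x_2]$. Until then, $x\ge r_0>R$.

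Reset time to zero and use the inertial frame that coincides with the pursuer's frame at this instant. By reflection, assume $\phi(0)\in[-\pi,0]$. The target moves along $(r_0,\nu t)$ for $0\le t\le2.5r_0$.

Let $(X,Y)$ be the pursuer's position, $\theta$ its heading, and $\psi=\theta+\phi$ the beam direction. Then $X\ge\sin t$ and $|Y|\le t^2/2$. Capture at a time $t>0$ would require

$$(r_0-X,\ \nu t-Y)=r(\cos\psi,\sin\psi),\qquad r<r_0.$$

Here $\nu t-Y>0$ and $|\psi-\psi(0)|\le\Omega t<2.5\nu$. So either $0<\psi\le\Omega t$, or $-\pi-\Omega t\le\psi<-\pi$.

In the first case, the inequalities $w\le\tan w\le w+w^3$ on $[0,1]$ and $\Omega r_0<\nu$ give

$$\nu t-\frac{t^2}2\le(r_0-\sin t)\tan\Omega t\le\nu t-(0.9-2.5\nu^2)\,\Omega t^2.$$

This is false for small $\nu$.

In the second case, put $\Theta=t+\theta(t)\ge0$. Then $\sin\psi\le\bar\omega t-\theta(t)=\Omega t-\Theta$, so $Y>r_0\Theta$. However, $\theta(\xi)\le\min(\xi,\Theta-\xi)$ on $[0,t]$. This yields the contradiction

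$$Y\le\min(t^2/2,\ \Theta^2/4)\le t\Theta/\sqrt8\le r_0\Theta.$$

Thus there is no capture on this segment. The possible trajectories form a compact set, so the clearance is uniformly positive. At $t=2.5r_0$, we have $r_0-X\le-1.4r_0$, $\nu t-Y=O(\nu r_0)$, and $\theta=O(r_0)$. Hence $x<0$ and $r>r_0$, and a run of type (ii) completes the maneuver. ∎

*Remark 1.* Equation (15) is an exact form of the cooperation studied in [1]. In this regime, the vehicle's turn rate and the turret's slew rate matter only through their sum.

*Remark 2.* The turret in [1] is driven by a torque. A torque bound without a rate bound gives $R^*=R_0$. Indeed, for $R>R_0$, Eq. (6) started at $y=0$ keeps the target in $W$ and within range for at least $(R-R_0)/(1+\nu)$ time units. A turret spun up beforehand makes two revolutions in that time. For $R<R_0$, the gate is empty. It is therefore the rate bound that costs range.

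## IV. Effect of the Turret Parameters

**Corollary 1.** Let $0<\nu\le1/2$.

(a) For every $\delta$ and $\bar\omega$, $R_0\le R^*\le2R_0$.

(b) $R^*=2R_0$ if $\delta_++\kappa\le\pi/6$, or if $\kappa<1$ and $\delta_+\le(1-\kappa)^2/2$.

(c) $R^*=R_0$ if $\dfrac{2\delta}\pi+\dfrac{\kappa}{(1+7\nu)\kappa_2}\ge1$.

(d) There is an absolute constant $C$ such that $|R^*/R_0-F(\delta,\kappa)|\le C\sqrt\nu$ for all $\delta$ and $\bar\omega$.

*Proof.* Part (a) follows from Eq. (5) and $1\le F\le2$.

For (b), take $a=b=1$ under the first hypothesis and $a=b=G(1-\kappa)$ under the second. Then Eq. (4), with $\delta_+$ in place of $\delta$, fails for every $\rho<2$.

For (c), Eq. (4) with $\rho=1$ holds at $(\delta,\kappa)=(\pi/2,0)$ and at $(0,\kappa_2)$. It is linear in $(\delta,\kappa)$, so it holds on and above the segment joining these points.

For (d), we may assume that $\nu$ is small. For $k\ge1$,

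$$\arcsin(w/k)\le(\arcsin w)/k.\tag{17}$$

Hence $F(\delta,\kappa/k)\le kF(\delta,\kappa)$, which gives the upper estimate.

The lower estimate is immediate if $\kappa\ge\kappa_2$ or $F(\delta_+,\kappa)=2$. Otherwise, let $\varepsilon=\delta_+-\delta=O(\nu)$ and $\rho=F(\delta_+,\kappa)$. By Eq. (17), it suffices to bound the left side of Eq. (4) by $2(1+O(\sqrt\varepsilon))(\delta+\kappa s)$, where $s=H((a+b)/2)$.

This is clear if $\delta+\kappa s\ge\sqrt\varepsilon$. If not, then $\delta<\sqrt\varepsilon$, and the choice $a=b=1$ shows that $\kappa\ge\pi/6-\delta_+\ge1/2$. Put $s_1=(\sqrt\varepsilon-\delta)/\kappa\in(s,2\sqrt\varepsilon]$. The choice $a=b=G(s_1)$ gives $G(s_1)/\rho\le(1+\sqrt\varepsilon)(\delta+\kappa s_1)$. Therefore

$$\frac{G(s)}\rho\le\frac s{s_1}\,\frac{G(s_1)}{\rho(1-s_1/2)}\le\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\,(\delta+\kappa s).$$

Since $s=O(\sqrt\varepsilon)$, the left side of Eq. (4) equals $2(1+O(\varepsilon))G(s)/\rho$. The bound follows. ∎

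As an example, take $\nu=0.1$ and $\delta=5^\circ$. By (b), a turret that slews up to $2.2$ times as fast as the vehicle turns needs exactly the range $2R_0$ of a parked beam. By (c), one that slews $44$ times as fast needs exactly $R_0$. These two rates come from sufficient conditions and need not be the exact transition points.

The effect of the FOV alone is given by $F(\delta,0)=\min(2,1/\sin\delta)$ for $\delta\le\pi/2$. In the high-speed limit with negligible $\kappa$, a sensor whose full width is below $60^\circ$ does best by looking sideways, and a wider one by looking forward.

The conclusion $R^*=2R_0$ in (b) also holds for a turret with any internal dynamics or torque limit, provided that its rate never exceeds $\bar\omega$ and it can be parked at $\sigma_0$. The evasion strategy uses only the first property, and Proposition 1 uses only the second.

## V. Conclusion

We studied the sensing range that a pursuer-turret assembly needs against an agile target with at most half its speed, under non-linear kinematics and hard rate limits. The critical range lies between Isaacs' radius and twice that radius, and it equals each extreme on an explicit set of parameters. In the high-speed limit, Eq. (4) determines it for every FOV and slew rate. For a zero-width beam at intermediate slew rates and small speed ratio, Eq. (15) gives it exactly.

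The lower bounds require a sufficiently agile target, while the guidance law works against every target within the speed bound. The exact value in the remaining parameter regions, speed ratios above one half, and targets with a prescribed acceleration bound remain open.
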